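\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Remark}{\bf Remark}[section]
\newtheorem{Problem}{\bf Problem}[section]
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\col}{\operatorname{col}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE A Short Proof of Adaptive Leader-Following Consensus for a Class of Nonlinear Multi-Agent Systems over Jointly Connected Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of W.~Liu and J.~Huang. The theorem says that their distributed adaptive control law achieves global leader-following consensus for a class of uncertain higher-order nonlinear systems, if the leader has simple eigenvalues on the imaginary axis and the directed switching network is jointly connected. We first obtain exponential convergence of the adaptive distributed observer from a monotonicity argument and Gronwall's inequality. One energy inequality per follower then yields consensus. No converse Lyapunov function, generalized Barbalat lemma, or earlier result on switching networks is needed. Like the original proof, ours requires the known nonlinearities to be bounded in time at each fixed state. This condition is missing from the original statement, and an example shows that it cannot be omitted.
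\end{abstract}

\section{Introduction}

In the leader-following consensus problem, a group of agents must track a leader while each agent communicates only with its current neighbors. The problem is harder when the network is directed and only jointly connected, since there may be no instant at which the leader is connected to all followers.

For single integrators, consensus over switching networks was established in \cite{JLM,Moreau,RB}. For linear agents, Su and Huang \cite{SHa} used a distributed observer to give each follower an estimate of the leader's state. Cai and Huang \cite{CH} introduced the adaptive distributed observer, which also estimates the leader's system matrix. Liu and Huang \cite{LH} proved that this observer converges exponentially over jointly connected directed networks. In their Theorem~4.1, they used it to solve the consensus problem for nonlinear followers of any order with unknown parameters and external disturbances.

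The proof in \cite{LH} is long. It quotes two stability results from \cite{SHa} and builds a converse Lyapunov function for the observer. It then applies the generalized Barbalat lemma of \cite{SHb} to a function that need not be monotone. Showing that this function has a limit takes an appendix with four more Lyapunov functions. The converse Lyapunov function and the generalized Barbalat lemma are also used for Euler--Lagrange systems in \cite{TLH}. The closest later work that we know is \cite{Huang}. Its closed-loop analysis is shorter, but it concerns different control laws and quotes the convergence of the observer from the monograph \cite{CSH}.

Here we prove Theorem~4.1 of \cite{LH} from first principles, for the same control law. The proof has three features. First, the network enters through a single estimate, which we prove in full. Second, the observer error is bounded by one application of Gronwall's inequality. Third, the closed-loop energy inequality is simply integrated, so neither the limit of the energy nor its second derivative is needed. The individual devices are classical and are credited in Remarks~\ref{Rcredit} and~\ref{Rcompare}. Our contribution is to show that they suffice for the whole theorem.

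One hypothesis needs comment. The proof in \cite{LH} uses, without stating it, that the known nonlinearities stay bounded in time when the state is bounded. This is automatic for time-invariant systems. We state it as Assumption~\ref{A3} and show that the theorem is false without it, for every choice of the constant gains.

Section~\ref{PF} sets up the problem, Section~\ref{Obs} treats the observer, and Section~\ref{MR} proves the theorem. The example concerning Assumption~\ref{A3} is in Section~\ref{Ex}, and Section~\ref{Con} concludes.

{\bf Notation.} We write $\col(\cdot)$ for vertical stacking, $\otimes$ for the Kronecker product, and $\mathbf 1$ for a vector of ones. The norm $\|\cdot\|$ is the maximum norm of a vector or the largest absolute row sum of a matrix, so $\|A\otimes B\|=\|A\|\|B\|$. A matrix is nonnegative if all its entries are. Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere. We use Gronwall's inequality in this form: if $\psi\ge0$ is continuous, $h\geq0$ is integrable, and $\psi(t)\le K+\int_0^t h\psi\,d\tau$ for all $t\ge0$, then $\psi(t)\le K\exp(\int_0^t h\,d\tau)$.

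\section{Problem Formulation}\label{PF}

The setting is that of \cite{LH}. Follower $i$, for $i=1,\dots,N$, has state $x_i=\col(x_{1i},\dots,x_{ri})\in\R^r$, input $u_i\in\R$, and dynamics
\begin{equation}\label{plant}
\begin{aligned}
\dot x_{li}&=x_{(l+1)i},\qquad l=1,\dots,r-1,\\
\dot x_{ri}&=f_i^\top(x_i,t)\theta_i+d_i(w)+u_i .
\end{aligned}
\end{equation}
The constant $\theta_i\in\R^m$ is unknown, while $f_i$ and $d_i$ are known. The function $d_i$ is $C^1$. On every ball, $f_i(\cdot,t)$ is Lipschitz with a constant independent of $t$. So that solutions are defined, $f_i$ is taken to be measurable and locally bounded in $t$.

The reference $x_0=\col(x_{10},\dots,x_{r0})$ and the signal $w$ come from the leader
\begin{equation}\label{leader}
\dot v=Sv,\qquad v=\col(x_0,w)\in\R^q,\qquad S=\operatorname{diag}(S_a,S_b).
\end{equation}
As in \cite[Remark 2.1]{LH}, $S_a$ is in companion form, so $\dot x_{l0}=x_{(l+1)0}$ for $l<r$.

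The network has nodes $\bar{\mathcal V}=\{0,1,\dots,N\}$, where $0$ is the leader. A signal $\sigma(t)$ selects the current graph $\bar{\mathcal G}_{\sigma(t)}$ from a finite family of weighted digraphs. It is constant on intervals $[t_n,t_{n+1})$ with $t_0=0$ and $t_{n+1}-t_n\ge\tau_0>0$. The weight $a_{ij}(t)$ is positive if the edge $(j,i)$ is present, meaning that follower $i$ receives data from node $j$, and is zero otherwise. In particular, $a_{ii}=0$ and $a_{0j}=0$.

\begin{Problem}\label{P}
Find a dynamic control law, in which each follower uses only its own data and those of its current neighbors, such that every closed-loop solution is defined on $[0,\infty)$ and satisfies $x_i(t)-x_0(t)\to0$ for $i=1,\dots,N$.
\end{Problem}

The first two assumptions below are those stated in \cite{LH}.

\begin{Assumption}\label{A1}
The eigenvalues of $S$ are simple and lie on the imaginary axis.
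\end{Assumption}

\begin{Assumption}\label{A2}
There are $\epsilon>0$ and indices $n_0<n_1<\cdots$ such that, for each $k$, $t_{n_{k+1}}-t_{n_k}<\epsilon$ and the union of the graphs active on $[t_{n_k},t_{n_{k+1}})$ has a directed spanning tree rooted at $0$.
\end{Assumption}

\begin{Assumption}\label{A3}
For each $i$, $\sup_{t\ge0}\|f_i(0,t)\|<\infty$.
\end{Assumption}

\begin{Remark}\label{Rcut}
Assumption~\ref{A1} makes $e^{St}$, and hence $v(t)$, bounded for $t\ge0$. Assumption~\ref{A2} gives $T,\delta>0$ such that, for every $t\ge0$ and every proper subset $\mathcal I$ of $\bar{\mathcal V}$ containing $0$,
\begin{equation}\label{cut}
\int_t^{t+T}a_{ij}(\tau)\,d\tau\ge\delta\quad\text{for some } j\in\mathcal I,\ i\notin\mathcal I .
\end{equation}
Indeed, let $T=t_{n_0}+2\epsilon$ and let $\delta$ be $\tau_0$ times the smallest positive weight. Then $[t,t+T]$ contains some $[t_{n_k},t_{n_{k+1}})$. The corresponding tree has an edge leaving $\mathcal I$, and this edge is active for a time of at least $\tau_0$.
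\end{Remark}

\begin{Remark}\label{Rf}
By the Lipschitz condition, Assumption~\ref{A3} is equivalent to the boundedness of $f_i$ on $\mathcal B\times[0,\infty)$ for every ball $\mathcal B$. It is used in \cite{LH} where the boundedness of $\dot x_{ri}$ is deduced from equation (30) there. An equivalent condition is stated explicitly in \cite[Assumption 5]{Huang}.
\end{Remark}

\section{Adaptive Distributed Observer}\label{Obs}

With $\hat S_0=S$, $\hat v_0=v$ and gains $\mu_1,\mu_2>0$, the observer of \cite{CH} is
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat S}_i&=\mu_1\sum_{j=0}^N a_{ij}(t)(\hat S_j-\hat S_i),\\
\dot{\hat v}_i&=\hat S_i\hat v_i+\mu_2\sum_{j=0}^N a_{ij}(t)(\hat v_j-\hat v_i),\qquad i=1,\dots,N .
\end{aligned}
\end{equation}
Let $L(t)$ be the Laplacian, indexed by $\bar{\mathcal V}$, with off-diagonal entries $-a_{ij}(t)$ and zero row sums. Its row $0$ vanishes. Let $H(t)$ be $L(t)$ with row $0$ and column $0$ deleted, and let $\Phi_\mu(t,\tau)$ be the transition matrix of $\dot y=-\mu H(t)y$.

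\begin{Lemma}\label{L1}
Under Assumption~\ref{A2}, for each $\mu>0$ there are $C,\lambda>0$ such that
\[
\|\Phi_\mu(t,\tau)\|\le Ce^{-\lambda(t-\tau)},\qquad t\ge\tau\ge0 .
\]
\end{Lemma}

\begin{Proof}
Choose $c>0$ so that $cI-\mu L(t)$ is nonnegative for all $t$. Fix $\tau$ and solve
\[
\dot Z=(cI-\mu L(t))Z,\qquad Z(\tau)=I,\qquad t\ge\tau .
\]
All Picard iterates are nonnegative, so $Z$ is nonnegative. Its column $0$, written $\col(z_0,\dots,z_N)$, therefore satisfies
\begin{equation}\label{mono}
\dot z_i\ge\mu a_{ij}z_j\ge0\qquad\text{for all } i,j .
\end{equation}

Put $\gamma=\min\{1,\mu\delta\}$ and $\mathcal I_n=\{i: z_i(\tau+nT)\ge\gamma^n\}$. Then $\mathcal I_0=\{0\}$, and $\mathcal I_n\subseteq\mathcal I_{n+1}$ because each $z_i$ is nondecreasing. If $\mathcal I_n\ne\bar{\mathcal V}$, then \eqref{cut} and \eqref{mono} give $j\in\mathcal I_n$ and $i\notin\mathcal I_n$ with
\[
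z_i(\tau+(n+1)T)\ge\mu\delta\,z_j(\tau+nT)\ge\gamma^{n+1}.
\]
So the sets gain a node at each step until they contain all nodes, and $\mathcal I_N=\bar{\mathcal V}$.

The matrix $e^{-c(t-\tau)}Z(t)$ is the transition matrix of $-\mu L$. Its rows sum to $1$ because $L\mathbf 1=0$, and its lower right block is $\Phi_\mu(t,\tau)$ because row $0$ of $L$ vanishes. Hence
\[
\|\Phi_\mu(t,\tau)\|=1-e^{-c(t-\tau)}\min_{1\le i\le N}z_i(t).
\]
This is always at most $1$, and at $t=\tau+NT$ it is at most $\rho=1-\gamma^Ne^{-cNT}\in(0,1)$. Since $\rho$ does not depend on $\tau$, splitting $[\tau,t]$ into pieces of length $NT$ gives $\|\Phi_\mu(t,\tau)\|\le\rho^{\lfloor (t-\tau)/(NT)\rfloor}$.
\end{Proof}

\begin{Lemma}\label{L2}
Under Assumptions~\ref{A1} and~\ref{A2}, for all $\mu_1,\mu_2>0$ and all initial values, the solution of \eqref{obs} exists on $[0,\infty)$, and $\tilde S_i=\hat S_i-S$ and $\tilde v_i=\hat v_i-v$ tend to zero exponentially.
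\end{Lemma}

\begin{Proof}
The two equations in \eqref{obs} are linear when solved in turn, so the solution is global. The stacked errors $\tilde S=\col(\tilde S_1,\dots,\tilde S_N)$ and $\tilde v=\col(\tilde v_1,\dots,\tilde v_N)$ obey
\[
\dot{\tilde S}=-\mu_1(H\otimes I_q)\tilde S,\qquad
\dot{\tilde v}=(I_N\otimes S-\mu_2H\otimes I_q)\tilde v+\col(\tilde S_1\hat v_1,\dots,\tilde S_N\hat v_N).
\]
Differentiation shows that the homogeneous parts have transition matrices $\Phi_{\mu_1}(t,\tau)\otimes I_q$ and $\Phi_{\mu_2}(t,\tau)\otimes e^{S(t-\tau)}$. By Lemma~\ref{L1} and the boundedness of $e^{St}$, both norms are at most a constant times $e^{-2\lambda(t-\tau)}$, for some $\lambda>0$. In particular, $\|\tilde S(t)\|=O(e^{-2\lambda t})$. Since $\hat v_i=v+\tilde v_i$ and $v$ is bounded, variation of constants gives a constant $K$ such that
\[
\|\tilde v(t)\|\le Ke^{-\lambda t}+K\int_0^te^{-\lambda(t-\tau)}e^{-2\lambda\tau}\bigl(1+\|\tilde v(\tau)\|\bigr)d\tau .
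\]
Thus $\psi(t)=1+e^{\lambda t}\|\tilde v(t)\|$ satisfies $\psi(t)\le1+K+K\int_0^te^{-\lambda\tau}\psi(\tau)\,d\tau$. By Gronwall's inequality, $\psi\le(1+K)e^{K/\lambda}$, so $\|\tilde v(t)\|=O(e^{-\lambda t})$.
\end{Proof}

\begin{Remark}\label{Rcredit}
Both statements are known. Lemma~\ref{L1} is a leader-following case of \cite[Theorem 1]{Moreau}, and Lemma~\ref{L2} is \cite[Lemma 3.1]{LH}. Adding one node per time window is the scheme of \cite{Moreau}, and the shift by $cI$ is a familiar device for Laplacian flows (see, e.g., \cite{RB}). Together they reduce the two-sided trapping estimates of \cite[Lemma 1]{Moreau} to \eqref{mono}. Factoring out $e^{St}$ is standard \cite{SS,SHa}, as is the use of Gronwall's inequality for integrable perturbations \cite{Bellman}.
\end{Remark}

\section{Main Result}\label{MR}

We now recall the control law of \cite{LH}. Split $\hat v_i=\col(\hat x_i,\hat w_i)$ in the same way as $v$. Choose $\beta_1,\dots,\beta_{r-1}$ so that $z^{r-1}+\beta_1z^{r-2}+\dots+\beta_{r-1}$ is Hurwitz, and set
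\[
b=\col(\beta_{r-1},\dots,\beta_1,1),\qquad s_i=b^\top(x_i-\hat x_i),\qquad p_{ri}=x_{ri}-s_i .
\]
Follower $i$ can compute $\dot p_{ri}=b^\top\dot{\hat x}_i-\sum_{l=1}^{r-1}\beta_lx_{(r-l+1)i}$ from its own state and the right-hand side of \eqref{obs}. The control law consists of \eqref{obs} and
\begin{equation}\label{law}
\begin{aligned}
u_i&=-f_i^\top(x_i,t)\hat\theta_i-d_i(\hat w_i)-k_is_i+\dot p_{ri},\\
\dot{\hat\theta}_i&=\Lambda_i^{-1}f_i(x_i,t)s_i .
\end{aligned}
\end{equation}

\begin{Theorem}\label{T}
Under Assumptions~\ref{A1}--\ref{A3}, the control law \eqref{obs}, \eqref{law} solves Problem~\ref{P} for all $\mu_1,\mu_2,k_i>0$ and all symmetric positive definite $\Lambda_i$.
\end{Theorem}

\begin{Proof}
The observer does not involve the followers' states. By Lemma~\ref{L2}, its signals are given bounded functions on $[0,\infty)$, so each follower can be treated separately. Fix $i$. The equations for $(x_i,\hat\theta_i)$ have a unique solution on a maximal interval $[0,t_{\max})$, and $t_{\max}=\infty$ if this solution is bounded.

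{\em Step 1: the energy inequality.} Let $\tilde\theta_i=\hat\theta_i-\theta_i$ and $\tilde d_i=d_i(w)-d_i(\hat w_i)$. Both $w$ and $\hat w_i$ stay in a ball, on which $d_i$ is Lipschitz, so $\tilde d_i$ decays exponentially by Lemma~\ref{L2}. From \eqref{plant} and \eqref{law},
\begin{equation}\label{err}
\dot s_i=-k_is_i-f_i^\top(x_i,t)\tilde\theta_i+\tilde d_i,\qquad
\dot{\tilde\theta}_i=\Lambda_i^{-1}f_i(x_i,t)s_i .
\end{equation}
Hence $V_i=s_i^2+\tilde\theta_i^\top\Lambda_i\tilde\theta_i$ satisfies $\dot V_i=-2k_is_i^2+2s_i\tilde d_i\le-k_is_i^2+\tilde d_i^{\,2}/k_i$. For $t<t_{\max}$, integration gives
\begin{equation}\label{energy}
V_i(t)+k_i\int_0^ts_i^2\,d\tau\le V_i(0)+\frac1{k_i}\int_0^\infty\tilde d_i^{\,2}\,d\tau<\infty .
\end{equation}
So $s_i$ and $\hat\theta_i$ are bounded, and $s_i^2$ is integrable.

{\em Step 2: the tracking error.} Let $\bar x=x_i-x_0$ and
\[
\eta=b^\top\bar x=s_i+b^\top(\hat x_i-x_0).
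\]
Let $\xi$ consist of the first $r-1$ entries of $\bar x$. The last entry of $\bar x$ is $\eta-(\beta_{r-1},\dots,\beta_1)\xi$. By \eqref{plant} and \eqref{leader}, $\dot\xi=A\xi+\col(0,\dots,0,\eta)$, where $A$ is the companion matrix of the Hurwitz polynomial above. Thus, for some $C,\nu>0$,
\begin{equation}\label{filter}
\|\bar x(t)\|\le|\eta(t)|+Ce^{-\nu t}+C\int_0^te^{-\nu\tau}|\eta(t-\tau)|\,d\tau .
\end{equation}
(If $r=1$, then $\bar x=\eta$ and this is trivial.) Since $\eta$ and $x_0$ are bounded, so is $x_i$. Therefore $t_{\max}=\infty$.

{\em Step 3: convergence.} By Remark~\ref{Rf}, $f_i(x_i(t),t)$ is bounded, so $\dot s_i$ is bounded by \eqref{err}. Then $\frac{d}{dt}s_i^3=3s_i^2\dot s_i$ is absolutely integrable, so $s_i^3$, and hence $s_i$, has a limit. The limit is zero because $s_i^2$ is integrable. With Lemma~\ref{L2} this gives $\eta(t)\to0$. By \eqref{filter} and dominated convergence, $x_i(t)-x_0(t)\to0$.
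\end{Proof}

\begin{Remark}
The proof allows every $k_i>0$, whereas that in \cite{LH} takes $k_i\ge5/4$. It also allows arbitrary matrices $\hat S_i(0)$, which include the structured ones of \cite{LH}. It remains valid, unchanged, if $d_i$ is only locally Lipschitz, if Assumption~\ref{A1} is replaced by $\sup_{t\ge0}\|e^{St}\|<\infty$, and if the weights are any bounded measurable nonnegative functions satisfying \eqref{cut}. In that form no dwell time is required.
\end{Remark}

\begin{Remark}\label{Rcompare}
The function $V_i$ is the usual one in adaptive control \cite{SL} and is also used in \cite{LH}. The argument with $s_i^3$ is Tao's alternative to Barbalat's lemma \cite{Tao}; see also \cite{FW}. Working with the true tracking error, and integrating the dissipation inequality, both occur in \cite[Lemma 2 and Theorem 2]{Huang}. There the disturbance is absent or is dominated by a signum term, so the error $\tilde d_i$ does not arise.

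For comparison, the proof in \cite{LH} uses six Lyapunov-type functions, called $\bar V$, $V$, $V_1$, $V_3$, $\bar V_3$ and $U$ there. It also rests on five quoted results: \cite[Lemma 2 and Corollary 4]{SHa}, \cite[Lemma 1]{SHb}, and \cite[Lemmas 11.1 and 11.2]{ChH}. The present proof keeps only the summands of $V$. Lemma~\ref{L1} and the product formula in the proof of Lemma~\ref{L2} supply what was taken from \cite{SHa}. The other three quoted results, and all of \cite[Appendix B]{LH}, are not needed.
\end{Remark}

\section{An Example}\label{Ex}

The van der Pol oscillators of \cite{LH} are time invariant, so they satisfy Assumption~\ref{A3}. We now give a system that meets every hypothesis except Assumption~\ref{A3} and for which \eqref{obs}, \eqref{law} fails for all choices of the gains. This section is not used in the proof of Theorem~\ref{T}.

Let $g:[0,\infty)\to[0,1]$ be smooth and integrable, with $g(n)=0$ and $g(n+\frac12)=1$ for $n=0,1,\dots$. A sequence of bumps with summable widths will do. Take $N=m=1$, a permanent edge $(0,1)$, any leader \eqref{leader} satisfying Assumption~\ref{A1}, and
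\[
d_1=0,\qquad f_1(x_1,t)=\dot g(t).
\]
Since $f_1$ does not depend on $x_1$, it is Lipschitz in $x_1$ uniformly in $t$. Let $v(0)=\hat v_1(0)=0$. Then $v=\hat v_1=0$ for all time, so consensus would force $s_1=b^\top x_1\to0$.

Fix any gains, put $\varphi=g/\sqrt{\Lambda_1}$, and define
\[
y_1=s_1\cos\varphi+\sqrt{\Lambda_1}\,\tilde\theta_1\sin\varphi,\qquad
y_2=-s_1\sin\varphi+\sqrt{\Lambda_1}\,\tilde\theta_1\cos\varphi .
\]
In these coordinates, \eqref{err} becomes the linear system
\begin{equation}\label{rot}
\dot y_1=-k_1s_1\cos\varphi,\qquad \dot y_2=k_1s_1\sin\varphi,\qquad s_1=y_1\cos\varphi-y_2\sin\varphi ,
\end{equation}
along which $y_1^2+y_2^2$ is nonincreasing. Choose $t_*$ with $k_1\int_{t_*}^\infty\varphi\,dt\le\frac12$. By solving \eqref{rot} backward, choose $x_1(0)$ and $\hat\theta_1(0)$ so that $(y_1,y_2)=(0,1)$ at $t_*$. For $t\ge t_*$ we then have $|s_1|\le1$, hence $|\dot y_2|\le k_1\varphi$ and $y_2\ge\frac12$.

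Suppose that $s_1\to0$. Then $\dot y_1\to0$ and $y_1(n)=s_1(n)\to0$, so $y_1\to0$. The last identity in \eqref{rot} now gives $\sin\varphi\to0$. This is impossible, because $\varphi$ takes every value in $[0,1/\sqrt{\Lambda_1}]$ on each interval $[n,n+1]$. So consensus fails.

\begin{Remark}
Problem~\ref{P} itself is still solvable under Assumptions~\ref{A1} and~\ref{A2} alone. It suffices to add the nonlinear damping term $-f_i^\top f_i\,s_i$ (cf.\ \cite{KKK}) to $u_i$. This only decreases $\dot V_i$, so \eqref{energy} and Step~2 remain valid. Completing the square gives $s_i\dot s_i\le\frac14\tilde\theta_i^\top\tilde\theta_i+|s_i\tilde d_i|\le M$ for some constant $M>0$. Hence $s_i^4-4M\int_0^ts_i^2\,d\tau$ is nonincreasing and bounded below. So $s_i^4$ has a limit, which is zero because $s_i^2$ is integrable. The proof then ends as in Step~3.
\end{Remark}

\section{Conclusion}\label{Con}

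We have reproved the adaptive consensus theorem of Liu and Huang for jointly connected directed networks by means of a monotonicity argument, Gronwall's inequality, and one integrated energy inequality. The proof needs only the two stated assumptions of \cite{LH} and the boundedness in time of the known nonlinearities, which is tacit there. The example shows that this last condition cannot be dropped for their control law.

\begin{thebibliography}{99}

\bibitem{Bellman} R. Bellman, {\em Stability Theory of Differential Equations}. McGraw-Hill, 1953.

\bibitem{CH} H. Cai and J. Huang, ``The leader-following consensus for multiple uncertain Euler-Lagrange systems with an adaptive distributed observer,'' {\em IEEE Trans. Autom. Control}, vol. 61, no. 10, pp. 3152--3157, 2016.

\bibitem{CSH} H. Cai, Y. Su, and J. Huang, {\em Cooperative Control of Multi-agent Systems: Distributed-Observer and Distributed-Internal-Model Approaches}. Springer, 2022. Cited here as quoted in \cite{Huang}.

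\bibitem{ChH} Z. Chen and J. Huang, {\em Stabilization and Regulation of Nonlinear Systems: A Robust and Adaptive Approach}. Springer, 2015.

\bibitem{FW} B. Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,'' {\em Amer. Math. Monthly}, vol. 123, 2016. arXiv:1411.1611.

\bibitem{Huang} J. Huang, ``Adaptive output synchronization for a class of uncertain nonlinear multi-agent systems over switching networks,'' {\em IEEE Trans. Autom. Control}, 2024, doi:10.1109/TAC.2023.3334992. Numbering follows the updated version, arXiv:2411.00455.

\bibitem{JLM} A. Jadbabaie, J. Lin, and A. S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' {\em IEEE Trans. Autom. Control}, vol. 48, no. 6, pp. 988--1001, 2003.

\bibitem{KKK} M. Krsti\'c, I. Kanellakopoulos, and P. V. Kokotovi\'c, {\em Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{TLH} T. Liu and J. Huang, ``Adaptive leader-following consensus for uncertain Euler-Lagrange systems under directed switching networks,'' arXiv:1604.07261, 2016.

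\bibitem{LH} W. Liu and J. Huang, ``Adaptive leader-following consensus for a class of higher-order nonlinear multi-agent systems with directed switching networks,'' {\em Automatica}, vol. 79, pp. 84--92, 2017. Numbering follows the version with Appendix B, arXiv:1601.07071.

\bibitem{Moreau} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' arXiv:math/0409010, 2004.

\bibitem{RB} W. Ren and R. W. Beard, ``Consensus seeking in multiagent systems under dynamically changing interaction topologies,'' {\em IEEE Trans. Autom. Control}, vol. 50, no. 5, pp. 655--661, 2005.

\bibitem{SS} L. Scardovi and R. Sepulchre, ``Synchronization in networks of identical linear systems,'' {\em Automatica}, vol. 45, no. 11, pp. 2557--2562, 2009.

\bibitem{SL} J.-J. E. Slotine and W. Li, {\em Applied Nonlinear Control}. Prentice Hall, 1991.

\bibitem{SHa} Y. Su and J. Huang, ``Cooperative output regulation with application to multi-agent consensus under switching network,'' {\em IEEE Trans. Syst., Man, Cybern. B}, vol. 42, no. 3, pp. 864--875, 2012.

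\bibitem{SHb} Y. Su and J. Huang, ``Stability of a class of linear switching systems with applications to two consensus problems,'' {\em IEEE Trans. Autom. Control}, vol. 57, no. 6, pp. 1420--1430, 2012.

\bibitem{Tao} G. Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' {\em IEEE Trans. Autom. Control}, vol. 42, no. 5, p. 698, 1997.

\end{thebibliography}

\end{document}
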